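# Sharp Worst-Case Complexity of the Single-Vector Implicit Riemannian Trust-Region Eigensolver

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of the Implicit Riemannian Trust-Region eigensolver guarantees a residual of norm at most $\varepsilon$ within $O(\varepsilon^{-2})$ outer iterations. We determine the true worst case over all dimensions and starting vectors, for the single-vector method without subspace acceleration, in exact arithmetic. For normalized pencils with uniformly conditioned mass matrix and preconditioner, it is $\Theta(\varepsilon^{-4/3})$ outer iterations, and $\Omega(\varepsilon^{-2})$ inner steps may be needed. The exponent $4/3$ relies on testing the outer stopping criterion during the inner iteration. Without that test, and with inner stopping exponent $\theta\ge1$, the method can need $\Omega(\varepsilon^{-2}/\log(1/\varepsilon))$ outer iterations. Both lower bounds come from exact travelling waves in the spectrum.

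## 1 Introduction

Let $A$ and $B$ be symmetric $n\times n$ matrices, with $B$ positive definite. The solutions of $Ay=\lambda By$ are the critical points of the Rayleigh quotient

$$f(y)=\frac{y^TAy}{y^TBy}.$$

Baker, Absil and Gallivan [1] minimize $f$ with the Implicit Riemannian Trust-Region (IRTR) method; see also [2]. It differs from the Riemannian Trust-Region (RTR) method [3] in two ways. The trust-region is defined by the fidelity of the model, which here makes it a ball of fixed radius. Also, following Notay [4], the outer stopping criterion is tested during the inner iteration. We call this second feature *monitoring*. Its purpose in [1] is to shorten the last inner solve.

Theorem 4 of [1] shows that the gradient tends to zero from every starting vector. Its proof gives gradient norm at most $\varepsilon$ within $O(\varepsilon^{-2})$ outer iterations, the rate that Boumal, Absil and Cartis [5] established for RTR in general. Cartis, Gould and Toint [6, 7] showed that this rate is sharp for trust-region methods, using objective functions built by interpolation. Modified methods achieve $O(\varepsilon^{-3/2})$; see, e.g., [8]. These results do not determine the rate on the Rayleigh quotient, where a Krylov method can reach residual $\varepsilon$ from any start with $O(\varepsilon^{-1})$ products [9].

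We determine that rate for the single-vector method without subspace acceleration, which is the setting of [1, Theorem 4]. We assume exact arithmetic, $\|A\|\le1$, and fixed positive bounds on the spectra of $B$ and the preconditioner. With $\theta>0$ the exponent in the inner stopping rule, the results are as follows.

- With monitoring, the worst case is $\Theta(\varepsilon^{-4/3})$ outer iterations, for every fixed choice of parameters. The worst-case number of inner steps is $\Omega(\varepsilon^{-2})$, and this is sharp when $\theta\le\frac12$ (Theorems 2 and 10).
- Without monitoring, and with $\theta\ge1$, the bound $O(\varepsilon^{-2})$ on outer iterations is sharp up to a logarithm. On the same examples, the monitored method stops during its first outer iteration (Theorem 11).

The examples have $B=I$ and no preconditioner. Their dimension grows as $\varepsilon\to0$, and their starting vectors are specially chosen.

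Viewing a restarted iteration as a map on spectral measures goes back to Akaike [10] and Forsythe [11]. Rebjock and Boumal [12] used orthogonal polynomials to study truncated conjugate gradients (CG) on indefinite matrices. The new ingredient here is a family of spectral measures that each outer iteration translates without changing their shape.

Section 2 recalls the method, and Section 3 proves the upper bounds. Section 4 constructs the travelling waves, and Section 5 derives the lower bounds from them.

## 2 The IRTR Method with and without Monitoring

Let $y^TBy=1$ and $\sigma=f(y)$. Let $P$ be the orthogonal projector onto $\mathcal H_y=\{s:y^TBs=0\}$. The Newton model on $\mathcal H_y$ is

$$m(s)=\sigma+g(y)^Ts+\tfrac12s^THs,\qquad g(y)=2PAy,\quad H=2P(A-\sigma B)P.$$

For any $w\neq0$, we write $g(w)$ for $g(w/\|w\|_B)$. By [1, Eq. (2)],

$$f(y)-f(y+s)=\frac{m(0)-m(s)}{1+s^TBs}.\tag{1}$$

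Fix $\rho',\kappa\in(0,1)$ and $\theta>0$. The trust-region is $\|s\|_B\le\Delta:=\sqrt{1/\rho'-1}$. The preconditioner $M$ is a symmetric positive definite operator on $\mathcal H_y$, and may depend on $y$.

**Algorithm 1 (IRTR [1, Algorithms 2 and 3]).** While $\|g(y)\|>\varepsilon$, compute $s$ by the inner iteration below and replace $y$ by $(y+s)/\|y+s\|_B$.

Set $s_0=0$, $r_0=g(y)$ and $d_0=-M^{-1}r_0$. For $j=0,1,\dots$:

1. *Interior exit.* If $\|r_j\|\le\|r_0\|\min\{\kappa,\|r_0\|^\theta\}$, return $s_j$.
2. *Boundary exit.* If $d_j^THd_j\le0$, or if $\|s_j+\alpha_jd_j\|_B>\Delta$ for $\alpha_j=r_j^TM^{-1}r_j/d_j^THd_j$, return $s_j+td_j$, where $t\ge0$ is the larger solution of $\|s_j+td_j\|_B=\Delta$.
3. Set $s_{j+1}=s_j+\alpha_jd_j$ and $r_{j+1}=r_j+\alpha_jHd_j$. Obtain $d_{j+1}$ from the preconditioned CG recurrence.
4. *Monitoring.* If $\|g(y+s_{j+1})\|\le\varepsilon$, stop the whole computation.

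The *unmonitored* method omits line 4. An *inner step* is one execution of line 2, and costs one product with $H$.

We use the standard orthogonality and conjugacy relations of CG. For $M=I$ they give

$$d_j=-\|r_j\|^2\sum_{i\le j}\frac{r_i}{\|r_i\|^2}.\tag{2}$$

In that case $s_j^Td_j\ge0$, so the Euclidean norm increases along the CG path [13].

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$.

## 3 Analysis of the Upper Bound

In this section, $\|A\|\le1$, and the spectra of $B$ and of every $M$ lie in $[1/K,K]$. Constants depend only on $K,\rho',\kappa,\theta$.

**Lemma 1** *Decrease of Truncated CG*

Suppose that an inner iteration performs $\nu\ge1$ steps, decreases the model by $\delta$, and has $\|r_j\|\ge\tau>0$ for $0\le j<\nu$. Then

$$\delta\ge c\|r_0\|^2,\qquad \delta\ge c\nu\tau^2,\qquad \nu\le C\tau^{-2/3}.$$

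If it ends with a boundary exit, then also $\delta\ge c\tau^{4/3}$.

*Proof.* Change variables so that $M=I$. All norms change by bounded factors, and $\|H\|,\|r_0\|\le C$. Write the final point as $s=\sum_{j<\nu}t_jd_j$, where $t_j=\alpha_j$ except possibly for $j=\nu-1$. Then $\|s\|\le C$, and $\|s\|\ge c$ after a boundary exit.

Segment $j$ decreases the model by at least $t_j\|r_j\|^2/2$. Conjugacy gives $d_j^THd_j\le r_j^THr_j$, so every full step has $t_j\ge c$. Also $t_0\ge c$ if the first step is truncated, because $\|r_0\|\le C$. This proves the first two bounds.

Put $e_i=\sum_{i\le j<\nu}t_j\|r_j\|^2\le2\delta$. By (2),

$$\|s\|^2=\sum_{i<\nu}\frac{e_i^2}{\|r_i\|^2}.\tag{3}$$

After a boundary exit, this gives $\delta^2\ge c\tau^2/\nu$. Multiplying by $\delta\ge c\nu\tau^2$ yields $\delta^3\ge c\tau^4$.

The bound on $\nu$ is trivial for $\nu\le3$. Otherwise let $h=\lfloor\nu/2\rfloor$. By (3), $\sum_{i<h}e_i^2/(e_i-e_{i+1})\le C$. The Cauchy–Schwarz inequality then gives

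$$\frac1{e_h}\ge\sum_{i<h}\frac{e_i-e_{i+1}}{e_i^2}\ge ch^2.$$

Since $e_h\ge c\nu\tau^2$, we obtain $\nu^3\tau^2\le C$. □

Next we relate the inner and outer residuals. For a CG iterate $s_j$ and $w=y+s_j$,

$$P(A-\sigma B)w=\tfrac12r_j,\qquad y^T(A-\sigma B)w=m(s_j)-m(0).$$

These two quantities control $\|(A-\sigma B)w\|$. Hence, with $\delta$ as in Lemma 1,

$$\|g(y+s_j)\|\le C(\|r_j\|+\delta).\tag{4}$$

**Theorem 2** *Upper Bound with Monitoring*

Suppose that $\|A\|\le1$ and that the spectra of $B$ and $M$ lie in $[1/K,K]$. For all sufficiently small $\varepsilon$, uniformly in the dimension and the starting vector, Algorithm 1 stops within $C\varepsilon^{-4/3}$ outer iterations. It performs at most $C(\varepsilon^{-2}+\varepsilon^{-(5+2\theta)/3})$ inner steps, which is $O(\varepsilon^{-2})$ when $\theta\le\frac12$.

*Proof.* Let $g_k>\varepsilon$, $\delta_k$ and $\nu_k$ be the gradient norm, model decrease and number of inner steps in outer iteration $k$. By (1), $\sum_k\delta_k\le C$.

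The test in line 4 fails at $s_1,\dots,s_{\nu_k-1}$. By (4), at least one of the following holds:

- (i) $\delta_k\ge c\varepsilon$;
- (ii) $\|r_j\|\ge c\varepsilon$ for all $j<\nu_k$.

By Lemma 1, every boundary exit therefore has $\delta_k\ge c_1\varepsilon^{4/3}$ for some constant $c_1>0$. Call an iteration *small* if $\delta_k<c_1\varepsilon^{4/3}$. At most $C\varepsilon^{-4/3}$ iterations are not small.

A small iteration has $g_k\le C\delta_k^{1/2}\le\varepsilon^{1/2}$. If another iteration follows it, then it ended with an interior exit, and (4) gives

$$\varepsilon<g_{k+1}\le C(g_k^{1+\theta}+\varepsilon^{4/3}).$$

For small $\varepsilon$, this implies $g_{k+1}\le2Cg_k^{1+\theta}\le\varepsilon^{\theta/4}g_k$. Thus at most $1+2/\theta$ small iterations occur consecutively, which proves the first claim.

Iterations satisfying (ii) have $\nu_k\le C\delta_k\varepsilon^{-2}$, so together they use $O(\varepsilon^{-2})$ inner steps. At most $C/\varepsilon$ iterations satisfy (i). In each of these, line 1 allows us to apply Lemma 1 with $\tau=\varepsilon^{1+\theta}$, giving $\nu_k\le C\varepsilon^{-2(1+\theta)/3}$. □

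## 4 Travelling Waves

From here on, $B=I$ and $M=I$. An outer iteration then multiplies $y$ by a polynomial in $A$. We construct a vector for which this multiplication moves the whole spectral measure one unit to the left. We first work in infinite dimension, and then pass to a matrix.

### 4.1 Ladders of Eigenvalues

**Definition 3** *Admissible Nodes*

Let $J\ge3$, $D\ge1$ and $G\ge8$. For nodes $0=z_0<z_1<\dots<z_J$, put $\omega(x)=x\prod_{i=1}^J(1-x/z_i)$. The nodes are *admissible* if

- (N1) $|z_i-z_l|\ge GD(i-l)^2$ for all $i,l$;
- (N2) $|z_i-z_l-k|\ge1/(1+|k|)$ for $i\ne l$ and $k\in\mathbb Z$;
- (N3) $\frac18\le D|\omega'(z_i)|\le2$ for $i\ge1$.

Constants now depend only on $\rho'$, and $G$ is taken sufficiently large in terms of $\rho'$. The symbol $o(1)$ refers to $G\to\infty$, uniformly in $J$, $D$ and the nodes. By (N1),

$$\eta_i:=\sum_{l\ne i}\frac{D}{|z_i-z_l|}\le\frac4G.$$

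For $\beta\in\mathcal I:=[(1-\rho')/2,\,2/\sqrt{\rho'}]$, define

$$q(x)=-\beta\omega(x),\qquad p_i(x)=\frac{q(x)}{x-z_i},\qquad u_i(k)=\prod_{t=1}^k\frac1{q(z_i-t)}\quad(k\ge0).$$

*Ladder $i$* consists of the points $x=z_i-k$, $k\ge0$. By (N2), the ladders are disjoint. Let $E_i$ denote expectation on ladder $i$ with probabilities $u_i(k)^2/\|u_i\|^2$; the next lemma shows that $\|u_i\|$ is finite. Since $q(z_i)=0$ and $q(z_i-k)u_i(k)=u_i(k-1)$ for $k\ge1$,

$$E_i[q(x)^2F(x)]=E_i[F(x-1)].\tag{5}$$

**Lemma 4** *Ladder Estimates*

(a) For real $x$, $|q(x)|\ge(c/D)\min_l|x-z_l|$. Moreover, $|u_i(k)|\le e^{CD-k}$.

(b) $E_ie^{k/D}\le C$, and for $l\ne i$,
$$E_i\big[(x-z_l)^{-2}+(x-1-z_l)^{-2}\big]\le C(z_i-z_l)^{-2}.$$

(c) For $i\ge1$, $E_ip_i^2\le C/D^2$ and $D_i:=1/E_i[(k+1)^{-1}]\asymp D$.

*Proof.* (a) All the slopes $|q'(z_l)|$ are at least $c/D$. On $[z_l,z_{l+1}]$, the function $|q(x)|/((x-z_l)(z_{l+1}-x))$ is log-concave, so it is at least the smaller of its endpoint values. Outside $[z_0,z_J]$, the quotient of $|q|$ by the distance to the nearest node increases with that distance. This proves the first bound.

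Consequently, for a constant $C_0$,

$$\log|q(x)|\ge2-\sum_l\log^+\frac{C_0D}{|x-z_l|}.$$

Sum this over $x=z_i-1,\dots,z_i-k$. For a fixed $l$, the two points nearest $z_l$ are controlled by (N2). The others contribute at most $2\sum_{t\ge1}\log^+(C_0D/t)\le2C_0D$. So each node contributes at most $C(D+\log(1+k))$. By (N1), at most $C(1+\sqrt{k/D})$ nodes contribute. The product of these two bounds is at most $k+CD$, which proves the bound on $u_i$.

(b) Since $\|u_i\|\ge1$, level $k$ has probability at most $e^{-3k/2}$ once $k\ge CD$. This gives the first claim. For the second, the levels with $k+1\le|z_i-z_l|/2$ satisfy the bound pointwise. On the remaining levels the tail bound applies, because $G$ is large, and the integrand is at most $2(k+2)^2$ by (N2).

(c) The product formula for $p_i$ gives $|p_i(z_i-k)|\le|q'(z_i)|e^{k\eta_i/D}$. Hence $E_ip_i^2\le C/D^2$. By (5), $E_i(k+1)^{-2}\le E_ip_i^2$, so $D_i\ge cD$. Jensen's inequality gives $D_i\le E_i(k+1)\le CD$. □

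Ladder $0$ has an explicit limit, because

$$e^{-k^2\eta_0}\,\frac{\beta^{-k}}{k!}\le u_0(k)\le\frac{\beta^{-k}}{k!}.\tag{6}$$

Let $E^\beta$ denote expectation with probabilities proportional to $\beta^{-2k}/k!^2$. Put $\bar k=E^\beta k$ and $R(\beta)=\beta\bar k$. Shifting the index gives

$$\beta^2E^\beta k^2=1,\qquad \beta^2E^\beta k^3=\bar k+1.$$

It follows that $R\le\min\{1,1/\beta\}$. The inequality $(E^\beta k^2)^2\le E^\beta k\,E^\beta k^3$ gives $R^2\ge1-\beta R\ge1-\beta$. Thus $R>\sqrt{\rho'}$ at the left endpoint of $\mathcal I$, and $R<\sqrt{\rho'}$ at the right endpoint. The same identities give

$$\gamma(\beta):=1-\beta R(\beta)\operatorname{Var}^\beta(k)=\beta^2E^\beta[k(k-\bar k)^2]>0.$$

### 4.2 Choice of the Weights

Put $w_-=\frac12\min_{\mathcal I}\gamma$ and $w_+=2\max_{\mathcal I}\gamma$. For $w_1,\dots,w_J\in[w_-,w_+]$, give the ladders the masses

$$\mu_0=1,\qquad \mu_i=w_iD_i/z_i^2\quad(i\ge1).$$

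Let $\bar\mu=\sum_i\mu_i$ and $\mathbb E=\bar\mu^{-1}\sum_i\mu_iE_i$. Define

$$\sigma=\mathbb Ex,\qquad a=\mathbb Eq,\qquad b=-\mathbb E[(x-\sigma)q],\qquad \varphi(x)=(x-\sigma)q(x)+b.$$

For $i\ge1$ we have $E_iq^2=1$ and $E_ix^2\le Cz_i^2$. Also $\sum_{i\ge1}\mu_iz_i=O(\eta_0)$. So ladders $1,\dots,J$ contribute $o(1)$ to these expectations, and (6) yields

$$\bar\mu=1+o(1),\quad \sigma=-\bar k+o(1),\quad a=R(\beta)+o(1),\quad b=\beta\operatorname{Var}^\beta(k)+o(1).\tag{7}$$

In particular, $-\sigma\asymp1$, $b\asymp1$, and $\Gamma:=\bar\mu(1-ab)=\gamma(\beta)+o(1)$. By (5),

$$\mathbb E[\varphi q]=-(1-ab)<0.\tag{8}$$

**Lemma 5** *Existence of a Wave*

There are $\beta\in\mathcal I$ and $w_i\in[w_-,w_+]$ such that $a=\sqrt{\rho'}$ and

$$\mathbb E[\varphi p]=0\quad\text{for every polynomial }p\text{ of degree at most }J.\tag{9}$$

They satisfy $w_i=\Gamma+O(\eta_i)$.

*Proof.* We have $\mathbb E\varphi=0$, and $1,p_1,\dots,p_J$ form a basis of the polynomials of degree at most $J$. So (9) is equivalent to the vanishing of $F_i:=\bar\mu z_i\mathbb E[\varphi p_i]$ for $1\le i\le J$. From $z_ip_i=xp_i-q$ and (8),

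$$F_i=\Gamma+\sum_l\mu_lE_l[\varphi xp_i].$$

By (5),

$$E_l[\varphi xp_i]=E_l\frac{(x-1)(x-1-\sigma)}{x-1-z_i}+bE_l[xp_i].\tag{10}$$

We estimate (10) in three cases.

- If $l=0$, all points of the ladder are nonpositive. By (5) and (6), expression (10) is $O(1/z_i)$.
- If $l\ne0,i$, Lemma 4(b) and Cauchy–Schwarz bound the first term by $Cz_l^2/|z_l-z_i|$. The second is at most $C(E_l[x^2q^2])^{1/2}/|z_l-z_i|\le Cz_l/|z_l-z_i|$ in modulus. After multiplication by $\mu_l$, the total is $O(D/|z_l-z_i|)$.
- If $l=i$, the denominator is $-(k+1)$, so the first term is $-z_i^2/D_i+O(z_i)$. The second is $O(z_i)$ by Lemma 4(c). After multiplication by $\mu_i$, the total is $-w_i+O(D/z_i)$.

Therefore $F_i=\Gamma-w_i+O(\eta_i)$. For large $G$, this is positive when $w_i=w_-$ and negative when $w_i=w_+$. By (7), $a-\sqrt{\rho'}$ is positive at the left endpoint of $\mathcal I$ and negative at the right one. All these functions are continuous, since their series converge uniformly.

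The Poincaré–Miranda theorem [14] states that continuous functions on a box, one for each coordinate and each with opposite signs on the corresponding pair of faces, have a common zero. Applying it on $\mathcal I\times[w_-,w_+]^J$ completes the proof. □

Fix these parameters. On $\ell^2(\{0,\dots,J\}\times\mathbb N_0)$, let $\mathcal A$ be diagonal with entry $z_i-k$ at $(i,k)$. Let $S$ be the isometry that moves coordinate $(i,k)$ to $(i,k+1)$. Define the unit vector

$$y_{(i,k)}=(\mu_i/\bar\mu)^{1/2}u_i(k)/\|u_i\|.$$

Its entries decay exponentially, so every polynomial in $\mathcal A$ can be applied to it. We have $y^Tp(\mathcal A)y=\mathbb Ep$, and

$$q(\mathcal A)y=Sy,\qquad \mathcal AS=S(\mathcal A-1).\tag{11}$$

### 4.3 The Inner Iteration on a Wave

For the operator $\mathcal A$ we drop the factor $2$, and write $r_0=(\mathcal A-\sigma)y$ and $H=P(\mathcal A-\sigma)P$. This does not change the CG iterates $s_j$.

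**Lemma 6** *Truncated CG Produces the Shift*

With lines 1 and 4 disabled, the inner iteration at $y$ performs exactly $J+1$ steps. It ends with a boundary exit at $s=Sy/a-y$. Moreover,

$$\|r_0\|^2\asymp JD,\qquad \|r_j\|\ge c\quad(0\le j\le J).$$

*Proof.* Since $y^TSy=a=\sqrt{\rho'}$, we have $s\perp y$ and $\|s\|=\Delta$. Put $w=y+s$ and $\mathcal K_j=\{p(\mathcal A)y:\deg p\le j\}$. The space $\mathcal K_j$ has dimension $j+1$.

*An auxiliary positive definite problem.* Let $v\in\mathcal K_{J+1}$ be a unit vector orthogonal to $\mathcal K_J$. By (9), the projection of $\varphi(\mathcal A)y$ onto $\mathcal K_{J+1}$ is a multiple of $v$. Also $v^Tw\ne0$, because $\deg q=J+1$. We can therefore add a multiple of $vv^T$ to the compression of $\mathcal A$ to $\mathcal K_{J+1}$ so that the resulting operator $\tilde A$ satisfies

$$(\tilde A-\sigma)w=-(b/a)y.\tag{12}$$

The operators $\tilde A$ and $\mathcal A$ agree on $\mathcal K_J$. Thus $y$ is cyclic for $\tilde A$, and (12) says that $\varphi(\tilde A)y=0$. Hence the $J+2$ eigenvalues of $\tilde A$ are simple and are the zeros of $\varphi$.

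Since $\sigma<0$, the polynomial $q$ is positive and decreasing on $(-\infty,\sigma]$. So $\varphi$ increases there from $-\infty$ to $b>0$. Therefore $\tilde A-\sigma$ is nonsingular and has exactly one negative eigenvalue.

By (12), its quadratic form is negative at $w$, and the orthogonal complement of $w$ for this form is $y^\perp$. It follows that $\tilde H=P(\tilde A-\sigma)P$ is positive definite on $\mathcal K_{J+1}\cap y^\perp$. Equation (12) also gives $\tilde Hs=-r_0$.

*Comparison of the two CG runs.* Because $s\notin\mathcal K_J$, CG for $\tilde H$ takes exactly $J+1$ steps to reach $s$. Its first $J$ steps apply $\tilde H$ only to vectors in $\mathcal K_J$, so they coincide with those for $H$. Consequently these steps have positive curvature, and $s=s_J+\tilde\alpha d_J$ with $\tilde\alpha>0$. Since the norm increases along the path, $\|s_j\|<\Delta$ for $j\le J$.

The vector $r_0+Hs=\varphi(\mathcal A)y/a$ is orthogonal to $\mathcal K_J$. By (8),

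$$\tilde\alpha\big(\tilde\alpha\,d_J^THd_J-\|r_J\|^2\big)=s^T(r_0+Hs)=\mathbb E[\varphi q]/a^2<0.$$

So either $d_J^THd_J\le0$ or $\alpha_J>\tilde\alpha$. In both cases line 2 returns $s$.

*The residuals.* Put $V_i=\mu_iE_i(x-\sigma)^2$. Then

$$V_0\asymp1,\qquad V_i=w_iD_i(1+O(\eta_i))\quad(i\ge1).\tag{13}$$

This gives $\|r_0\|^2\asymp JD$.

For $j\le J$, write $y+s_j=q_j(\mathcal A)y$ and $b_j=-r_0^Ts_j\ge0$. Then

$$r_j=\varphi_j(\mathcal A)y,\qquad \varphi_j=(x-\sigma)q_j+b_j,\qquad r_j\perp\mathcal K_j.\tag{14}$$

Since $s_j\perp r_0+Hs$, we have $r_j^Ts=b_j-b/a$. Hence $b_j+\Delta\|r_j\|\ge c$, and it suffices to prove $\|r_j\|\ge cb_j$.

By (14), the zeros of $\varphi_j$ are the eigenvalues of the compression of $\tilde A$ to $\mathcal K_j$. By interlacing, all of them except possibly the smallest, $t_1$, exceed $\sigma$. The two integers in $(\sigma-2,\sigma]$ lie on ladder $0$ and each have probability at least $c$. One of them, say $x$, satisfies $|x-t_1|\ge\frac12$, and so $|\sigma-t_1|\le5|x-t_1|$. Comparing the factors of $\varphi_j$ gives $|\varphi_j(x)|\ge|\varphi_j(\sigma)|/5=b_j/5$. □

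By (11), the inner iteration at $S^ky$ is the image under $S^k$ of the one at $y$. The outer iterates are therefore $y,Sy,S^2y,\dots$. The Rayleigh quotient falls by exactly $1$ in each outer iteration, and all residual norms repeat.

### 4.4 Reduction to Finite Dimension

Truncating the ladders would perturb the orbit. Compression to a Krylov space preserves it exactly, but we must bound the norm of the compression.

**Lemma 7** *Finite Realization*

Let $N=\lceil z_J\rceil$ and $\mathcal V=\{p(\mathcal A)y:\deg p<(N+1)(J+1)\}$. The compression $\mathcal A_{\mathcal V}$ of $\mathcal A$ to $\mathcal V$ has the same first $N$ outer iterations from $y$ as $\mathcal A$, including all inner residuals. Its norm is at most $C_*N$, where $C_*$ depends only on $\rho'$.

*Proof.* By (11), $S^ky=\prod_{t=0}^{k-1}q(\mathcal A+t)y$. Every vector formed in the first $N$ iterations is therefore $p(\mathcal A)y$ with $\deg p\le N(J+1)+1$, and lies in $\mathcal V$. This proves the first claim.

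Index coordinates by their eigenvalues, and let $v=p(\mathcal A)y\in\mathcal V$ be a unit vector. The polynomial $Q(x)=\prod_{t=0}^Nq(x+t)$ has the simple zeros $\xi=z_i-k$, for $0\le i\le J$ and $0\le k\le N$. Lagrange interpolation of $p$ gives, at every other eigenvalue $x$,

$$v(x)=(S^{N+1}y)(x)\sum_\xi\frac{v(\xi)}{y(\xi)Q'(\xi)(x-\xi)}.$$

For $\xi=z_i-k$, the definition of $u_i$ gives

$$y(\xi)Q'(\xi)=y(z_i)\,q'(z_i)\prod_{t=1}^{N-k}q(z_i+t).$$

By Lemma 4(a) and (N2), $|y(z_i)|\ge ce^{-CD}/N$, and each other factor has modulus at least $c/(DN)$. Since $D,J\le N$, we obtain

$$|v(z_l-h)|\le N^{CN}|u_l(h-N-1)|\qquad(h\ge3N+1).$$

For $t>2N$ we have $|q(z_l-t)|\ge\beta N\ge\sqrt N$. Hence $|u_l(k)|\le e^{CD}N^{-(k-2N)/2}$ for $k\ge2N$. It follows that $|v(z_l-h)|\le N^{-h/4}$ for $h\ge C_1N$, with $C_1$ a large constant. Therefore

$$\|\mathcal Av\|^2\le(C_1N)^2+(J+1)\sum_{h\ge C_1N}h^2N^{-h/2}\le CN^2.\qquad\square$$

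Our test matrix is $A=\mathcal A_{\mathcal V}/(C_*N)$. In the Lanczos basis it is tridiagonal and the starting vector is $e_1$. The inner residuals of Algorithm 1 on $A$ are

$$\hat r_j=\frac{2r_j}{C_*N}.$$

Since $\hat r_j$ is orthogonal to $y$ and $s_j$, we have $\hat r_j^Tg(y+s_j)=\|\hat r_j\|^2/\|y+s_j\|$. Thus

$$\|g(y+s_j)\|\ge\sqrt{\rho'}\,\|\hat r_j\|.\tag{15}$$

## 5 Lower Bounds

It remains to choose nodes for which the stopping tests fail. Condition (N2) can be arranged by a small displacement.

**Lemma 8** *Adjustment of Nodes*

Let $0=\zeta_0<\dots<\zeta_J$ satisfy $|\zeta_i-\zeta_l|\ge2GD(i-l)^2$. Suppose that $\Omega(x)=x\prod_{i\ge1}(1-x/\zeta_i)$ satisfies $\frac14\le D|\Omega'(\zeta_i)|\le1$ for $i\ge1$. For large $G$, there are admissible nodes $z_i\in[\zeta_i,\zeta_i+1]$ with

$$|\omega'(z_i)|=\chi|\Omega'(\zeta_i)|(1+O(\eta_i)),$$

where $\chi=1+o(1)$ does not depend on $i$.

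*Proof.* Set $z_0=0$. Choose the $z_i$ successively so that $\operatorname{dist}(z_i-z_l,\mathbb Z)\ge1/(4(i-l)^2)$ for $l<i$. This is possible because the excluded set has measure at most $\sum_{t\ge1}1/(2t^2)<1$.

Condition (N1) is immediate. If $|z_i-z_l-k|<1$, then $1+|k|>|z_i-z_l|\ge4(i-l)^2$, which proves (N2). Finally, $|\omega'(z_i)|=\prod_{l\ne i}|z_i-z_l|/\prod_{l\ge1}z_l$. This gives the stated formula with $\chi=\prod_{l\ge1}\zeta_l/z_l$, and hence (N3). □

Let $T_J$ be the Chebyshev polynomial of degree $J$. The zeros of $(1-t^2)T_J'(t)$ are $\cos(i\pi/J)$, $0\le i\le J$. Its derivative is $-tT_J'-J^2T_J$, which has modulus $J^2$ at the interior zeros and $2J^2$ at $\pm1$. We also use the elementary bound

$$\Big|\sin^2\frac{i\pi}{2J}-\sin^2\frac{l\pi}{2J}\Big|\ge\frac{|i-l|\max\{|i-l|,i^*\}}{J^2},\qquad i^*=\min\{i,J-i\}.\tag{16}$$

### 5.1 The Method with Monitoring

Take

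$$D=1,\qquad L=2GJ^2,\qquad \zeta_i=L\sin^2\frac{i\pi}{2J}.$$

Then $|\Omega'(\zeta_i)|=\frac12$ for $0<i<J$, and $|\Omega'(\zeta_J)|=1$. So Lemma 8 applies. By (16), $\eta_i\le CG^{-1}(1+i^*)^{-3/4}$, and therefore

$$\sum_{i=0}^J\eta_i^2=o(1).\tag{17}$$

To defeat line 4, we need every inner residual to be large.

**Lemma 9** *Stagnation of the Inner Residuals*

For these nodes and large $G$, $\|r_j\|^2\ge cJ$ for all $0\le j\le J$.

*Proof.* The case $j=0$ is in Lemma 6. For the others, we compare $q_j$ with a Chebyshev polynomial.

*The weights are almost equal.* Let $0<i<J$ and $\beta_*=\beta\chi/2$. By Lemma 8 and the product formula for $q$,

$$|u_i(k)|=\frac{\beta_*^{-k}}{k!}\big(1+O(k^2\eta_i)\big)\qquad\text{when }k^2\eta_i\le c.$$

For larger $k$, both $|u_i(k)|$ and $\beta_*^{-k}/k!$ are $O(e^{-k})=O(k^2\eta_ie^{-k})$. Hence $D_i=D_*+O(\eta_i)$, with $D_*$ independent of $i$. Lemma 5 and (13) now give

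$$V_i=W+O(\eta_i)\quad(0<i<J),\qquad W:=\Gamma D_*\asymp1,\qquad V_0,V_J\asymp1.\tag{18}$$

*Each ladder acts as a single node.* For polynomials $p,h$ of degree at most $J$, define

$$\langle p,h\rangle=\sum_i\mu_iE_i[(x-\sigma)^2ph],\qquad [p,h]={\sum_i}''p(\zeta_i)h(\zeta_i),$$

where the double prime halves the two end terms. Put $|p|_2=[p,p]^{1/2}$ and $|p|_\infty=\max_i|p(\zeta_i)|$, so that $|p|_\infty\le\sqrt2\,|p|_2$.

At $x=z_i-k$ we have $|x-\zeta_i|\le k+1$. Since $|\Omega'(\zeta_i)/\Omega'(\zeta_l)|\le2$, the Lagrange basis polynomial of a node $\zeta_l\ne\zeta_i$ has modulus at most $2(k+1)e^{2(k+1)\eta_i}/|\zeta_i-\zeta_l|$ there. Thus

$$|p(x)-p(\zeta_i)|\le Ce^{k/4}\Lambda_i(p),\qquad \Lambda_i(p):=\sum_{l\ne i}\frac{|p(\zeta_i)|+|p(\zeta_l)|}{|\zeta_i-\zeta_l|}.\tag{19}$$

We have $\Lambda_i(p)\le4\eta_i|p|_\infty$ and, by symmetry, $\sum_i\Lambda_i(h)\le4\sum_i\eta_i|h(\zeta_i)|$. Lemma 4(b) gives $\mu_iE_i[(x-\sigma)^2e^{k/2}]\le C$. On ladder $i$, write

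$$ph-p(\zeta_i)h(\zeta_i)=(p-p(\zeta_i))\,h(\zeta_i)+p\,(h-h(\zeta_i)).$$

With (17), these estimates yield

$$\Big|\langle p,h\rangle-\sum_iV_ip(\zeta_i)h(\zeta_i)\Big|\le C|p|_\infty\sum_i\eta_i|h(\zeta_i)|=o(1)\,|p|_\infty|h|_2.\tag{20}$$

In particular, $\langle p,p\rangle\asymp|p|_2^2$.

The polynomials $\hat T_j(x)=T_j(1-2x/L)$, $0\le j\le J$, are orthogonal for $[\cdot,\cdot]$. They satisfy $|\hat T_j|_\infty=1$ and $|\hat T_j|_2^2\ge J/2$. By (17), (18) and (20),

$$|\langle\hat T_j,h\rangle|\le C|h|_2\qquad(\deg h<j).\tag{21}$$

*The leading Chebyshev coefficient is not small.* For $1\le j\le J$, write $q_j=t\hat T_j+h$ with $\deg h<j$. By (14), $\mathbb E[\varphi_j(x-\sigma)h]=0$, so $|\langle q_j,h\rangle|\le Cb_j|h|_2$. Together with (21), this gives $|h|_2\le C(|t|+b_j)$. Hence

$$|q_j|_\infty\le C(|t|+b_j).$$

On the other hand, $b_j=-\mathbb E[(x-\sigma)(q_j-q_j(0))]$. Apply (19), using $\sum_{i\ge1}\mu_iz_i=O(\eta_0)$ for the ladders $i\ge1$. This gives $b_j\le C\eta_0|q_j|_\infty$. For large $G$, it follows that $|q_j|_\infty\le C|t|$.

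By (19) again, $1=\mathbb Eq_j\le C|q_j|_\infty$. So $|t|\ge c$, and

$$\|r_j\|^2=\bar\mu^{-1}\langle q_j,q_j\rangle-b_j^2\ge c|q_j|_2^2\ge ct^2J\ge cJ.\qquad\square$$

Now fix $G$, depending only on $\rho'$, large enough for all the preceding arguments.

**Theorem 10** *Lower Bound with Monitoring*

Let $\rho',\kappa\in(0,1)$ and $\theta>0$. For every sufficiently small $\varepsilon$, there is a symmetric tridiagonal matrix $A$ of order $O(\varepsilon^{-2})$, with $\|A\|\le1$, that has the following property. Algorithm 1 with $B=I$, no preconditioner and starting vector $e_1$ performs at least $c\varepsilon^{-4/3}$ outer iterations and at least $c\varepsilon^{-2}$ inner steps.

*Proof.* Use the matrix of Section 4.4 for the nodes above. Then $N\asymp J^2$, and Lemmas 6 and 9 give

$$\|\hat r_0\|\le CJ^{-3/2},\qquad \|\hat r_j\|\ge cJ^{-3/2}\quad(0\le j\le J).$$

Since $\theta>0$, the test in line 1 fails when $J$ is large. By (15), every gradient tested in the first $N$ outer iterations has norm at least $c_2J^{-3/2}$, for a constant $c_2>0$.

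Take the largest $J$ with $c_2J^{-3/2}>\varepsilon$. The method then follows the wave for $N\asymp\varepsilon^{-4/3}$ outer iterations, each with $J+1\asymp\varepsilon^{-2/3}$ inner steps. □

### 5.2 The Method without Monitoring

Without line 4, the inner residual may fall far below the outer one without ending the computation. Long ladders exploit this.

**Theorem 11** *Lower Bound without Monitoring*

Let $\rho',\kappa\in(0,1)$ and $\theta\ge1$. For every sufficiently small $\varepsilon$, there is a symmetric tridiagonal matrix $A$ of order $O(\varepsilon^{-2})$, with $\|A\|\le1$, such that the following hold for $B=I$, no preconditioner and starting vector $e_1$.

(a) The unmonitored method performs at least $c\varepsilon^{-2}/\log(1/\varepsilon)$ outer iterations.

(b) The monitored method stops during its first outer iteration, after $O(\log(1/\varepsilon))$ inner steps.

*Proof.* Take $\zeta_0=0$ and

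$$D=\frac{T_{J-1}'(3)}{(J-1)^2},\qquad L=2GDJ^2,\qquad \zeta_i=L\Big(1+\sin^2\frac{(i-1)\pi}{2(J-1)}\Big)\quad(1\le i\le J).$$

Then $D\ge1$ and $D\asymp(3+\sqrt8)^J/J$. The separation required in Lemma 8 follows from (16) and from $\zeta_i\ge L$ for $i\ge1$. With $t=3-2x/L$,

$$\Omega(x)=-x\,\frac{(1-t^2)T_{J-1}'(t)}{8T_{J-1}'(3)}.$$

Since $L\le\zeta_i\le2L$, we get $\frac14\le D|\Omega'(\zeta_i)|\le1$ for $i\ge1$. So Lemma 8 applies.

For the resulting matrix, $N\asymp L$ and $J\asymp\log L$. Lemma 6 gives

$$\varepsilon_J:=\|\hat r_0\|\asymp\frac{\sqrt{JD}}L\asymp\frac1{\sqrt{JL}},\qquad \|\hat r_j\|\ge\frac cL\quad(0\le j\le J).$$

For large $J$ we have $c/L>\varepsilon_J^2\ge\varepsilon_J^{1+\theta}$, so the test in line 1 fails.

Take the largest $J$ with $\varepsilon_J>\varepsilon$. Consecutive values of $\varepsilon_J$ have bounded ratios, so $\varepsilon_J\asymp\varepsilon$. The unmonitored method follows the wave for $N\asymp\varepsilon^{-2}/\log(1/\varepsilon)$ outer iterations, and the order of $A$ is $(N+1)(J+1)=O(\varepsilon^{-2})$. This proves (a).

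Each of these iterations ends with a boundary exit and has model decrease $\delta=1/(\rho'C_*N)$. By Lemma 1, some $j\le J$ satisfies $\|\hat r_j\|\le CL^{-3/4}$. By (4), $\|g(y+s_j)\|\le CL^{-3/4}<\varepsilon$ for small $\varepsilon$. In particular $j\ge1$, and line 4 stops the method no later than $s_j$. This proves (b). □

The lower bound also applies to the classical method. For $B=I$, it is shown in [1, Section 2] that RTR with initial radius $\Delta_0\in(1/\sqrt3,\sqrt3)$ accepts every step and never changes its radius. With unpreconditioned truncated CG, it is then the unmonitored method with $\rho'=1/(1+\Delta_0^2)$. For these radii and $\theta\ge1$, the general $O(\varepsilon^{-2})$ bound of [5] is therefore attained, up to a logarithm, by a quadratic form on the sphere.

## 6 Conclusion

For the single-vector IRTR method without subspace acceleration, under the normalization of Section 3, the $O(\varepsilon^{-2})$ guarantee on outer iterations improves to $O(\varepsilon^{-4/3})$ and no further. For $\theta\ge1$, this gain in the exponent is due to monitoring: removing that test brings the worst case back to within a logarithm of $\varepsilon^{-2}$.

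We have not determined the sharp number of inner steps for $\theta>\frac12$, or the sharp outer exponent of the unmonitored method for $\theta<1$. The lower bounds use specially chosen starting vectors and make no claim about random ones.
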